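# Samplers That Cannot Remember the Past Can Be Made to Repeat It: A Sharp Memory Threshold and the Role of One-Way Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Kac's lemma suggests that a language model with $h$ bits of entropy per token can be decoded for about $2^{hn}$ tokens before an $n$-gram repeats. We determine how much a sampler must remember to achieve this in the worst case. We consider all autoregressive models on an alphabet $\mathcal W$ whose min-entropy rate is at least $h<\log|\mathcal W|$, up to an arbitrary constant slack. The sampler stays in the model's support, looks ahead a bounded number of tokens, and keeps $2^{\mu n}$ bits of state. We prove that the optimal exponent of the repetition-free length is exactly
$$\min\{h,\max\{\mu,h/2\}\}.$$
At the level of exponents, memory is therefore useless until it can hold the entire text.

The answer changes for models computable in time polynomial in the text length. If one-way functions exist, a sampler with bounded lookahead attains every exponent below $h$ with any $\mu>0$. It recognizes its own past through a secret watermark. Conversely, over a sufficiently large alphabet, efficient samplers can maintain a fixed exponent above $h/2$ for arbitrarily small $\mu$ only if one-way functions exist.

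## 1. Introduction

Repetition is among the most visible failures of neural text generation (Holtzman et al., 2020). Some remedies, such as temperature and nucleus sampling, only reshape the next-token distribution. Others, such as $n$-gram blocking, consult the text already written. It is natural to ask whether the second kind can do anything that the first cannot.

Sima et al. (2026a) base a theory of sampling on recurrence times. A typical $n$-gram of a stationary ergodic source with entropy rate $h$ returns after about $2^{hn}$ steps, by Kac's lemma (Kac, 1947) and equipartition. They accordingly maximize entropy under a likelihood budget, which leads to temperature sampling and to their online algorithm EOS. Their analysis treats the model's distributions as unaffected by the sampled tokens.

Degeneration, however, concerns the first repetition of *any* $n$-gram, and it arises in models that react to the text. Plain sampling guarantees only the birthday length $2^{hn/2}$. A sampler that stores its output can approach the Kac length $2^{hn}$. Storage is not obviously necessary: on the uniform binary model, an $n$-bit shift register writes $2^n-1$ tokens without a repeated $n$-gram. We ask whether a small state suffices for every model. The question matters whenever the output is too long, or too sensitive, to retain.

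**Our Contributions.** We work with models of min-entropy rate at least $h$ and samplers with bounded lookahead, as defined in Section 2.

First, we find the exact worst-case tradeoff between memory and repetition (Theorem 3.3). For $h<\log|\mathcal W|$, a length exponent $R>h/2$ requires a memory exponent of at least $R$. This holds even if the sampler has private randomness, a secret initial state and unlimited computation. In particular, EOS guarantees at most half of the Kac exponent (Remark 3.4).

Second, assuming one-way functions, we remove this barrier for efficient models (Theorem 3.5). Our sampler writes a secret, position-dependent watermark. When recent text starts to match the watermark of an earlier position, the sampler steers away from it. It approaches the Kac exponent with a state of $N^\varepsilon$ bits, where $N$ is the text length and $\varepsilon>0$ is arbitrary.

Third, we show that the assumption is necessary for efficient samplers over large alphabets (Theorem 3.6). In that setting, beating the birthday exponent with arbitrarily small memory exponent is equivalent to the existence of one-way functions (Corollary 3.7).

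**Relevant Literature.** Sima et al. (2026b) extend the analysis of EOS and note that its recurrence interpretation is established only in the stationary case. Weidmann et al. (2026) study a penalty for extending an earlier match. Chen & Wang (2026) analyze when a loop that has already formed can be escaped.

The full-memory end of our tradeoff is essentially known. Beck (1984) constructed sequences in which equal blocks are exponentially far apart, and Pegden (2011) studied a game version. Using the weights of Miller (2012), Rosenfeld & Shen (2025) obtain the optimal exponent even when the permitted letters are chosen adaptively. Proposition 3.1(b) adapts their argument.

The closest memory bounds concern mirror games (Garg & Schneider, 2019) and missing item finding, for which Chakrabarti & Stoeckl (2023) separate stored randomness from a free random table. There, an opponent inserts forbidden items directly. Here every forbidden string is written by the sampler, and the model must leave it $h$ bits of choice per token throughout.

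Learning a short secret state, and deriving one-way functions from the hardness of doing so, are ideas from memory checking (Naor & Rothblum, 2009) and adversarial Bloom filters (Naor & Yogev, 2015). Our marks resemble the green lists of Kirchenbauer et al. (2023), indexed by position as in Kuditipudi et al. (2023). Our control of their leakage is a description-length argument in the spirit of Dwork et al. (2015).

## 2. Problem Setup

Let $\mathcal W$ be a finite alphabet. Logarithms are binary. A model $P$ specifies the distribution $p_t=P(\cdot\mid w^{t-1})$ as an arbitrary function of the preceding text. For $h>0$ and $\sigma\ge0$, the class $\mathcal M(h,\sigma)$ consists of the models satisfying
$$P(x\mid w^t)\le 2^{-h|x|+\sigma}\tag{1}$$
for every string $x$ and every text $w^t$ of positive probability. The slack $\sigma$ allows short deterministic stretches.

A *sampler with block length $b$ and memory $S\ge1$* holds a state in $\{0,1\}^S$, which may initially be random. At the start of each block it receives the current position and the model's distribution of the next $b$ tokens. Using fresh randomness and unlimited scratch space, it outputs $b$ tokens and a new state. The case $b=1$ is online next-token sampling.

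The sampler *succeeds* if its output $w^N$ has $P(w^N)>0$ and contains no $n$-gram twice. It works *at exponent $R$* if $N$ is $2^{Rn}$, rounded up to a multiple of $b$. We let $n\to\infty$ with $\mathcal W,h,\sigma,b$ fixed.

A sequence of models is *efficient* if circuits of size $2^{O(n)}$ compute their distributions as rational vectors. A sampler is *efficient* if it is a uniform algorithm with running time polynomial in $2^n$ and its input length. One-way functions are understood to be secure against polynomial-size circuits. Explicit rational distributions can be sampled efficiently with error $2^{-n^2}$, and we ignore these errors.

**Relation to likelihood budgets.** We regard $P$ as the model after any tempering and truncation, so that its support is the set of acceptable texts. To see the connection with Sima et al. (2026a), suppose that at every history the tempered distribution $q_t$ has entropy at least $h$ and cross-entropy at most $\gamma$ against $p_t$. Suppose also that $p_t\ge\rho>0$ on its support.

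By Chebyshev's inequality for martingales, for large $a$ the following event has $q$-probability at least $1/2$: the next $a$ tokens have $q$-probability at most $2^{-a(h-\varepsilon)}$ and $p$-probability at least $2^{-a(\gamma+\varepsilon)}$. Condition each successive group of $a$ tokens on this event. The result is a model in $\mathcal M(h-2\varepsilon,2ah)$, computable with bounded lookahead, in which every group meets the budget $\gamma+\varepsilon$. In the other direction, every finite budget confines a sampler to the support, so our impossibility results apply under any budget.

## 3. Main Results

We first record two baseline samplers and a lemma on trees. We then state the memory threshold, the keyed sampler and the necessity of one-way functions. The longer proofs are in the appendices.

### 3.1. Preliminary Results

**Proposition 3.1.** *Let $P\in\mathcal M(h,\sigma)$ and $n\ge2$.*

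*(a) Sampling from $P$ fails with probability at most $N^22^{-hn+\sigma}$.*

*(b) If $16nN<2^{hn-\sigma}$, a next-token sampler with $O(N)+n^{O(1)}$ bits always succeeds.*

*Proof.* For $s<t$, the equations $w_{t+i}=w_{s+i}$, $i\le n$, determine the next $n$ tokens from $w^t$. Part (a) follows from (1) and a union bound.

For (b), after step $t$ open a thread of weight $1$ for each $0\le s<t$. The thread predicts $w_{t+i}=w_{s+i}$ for $i\ge1$. When a token $w$ of model probability $p(w)$ is written, delete the threads that predicted otherwise. Multiply the other weights by $(1-1/n)/p(w)$, rounded down to an integer power of $1-1/n$.

Averaged over $w\sim p$, this multiplies the total weight by at most $1-1/n$. The sampler writes a supported token that does at least as well, so the total never exceeds $nN$. A thread surviving $n$ steps would weigh at least $(1-1/n)^{2n}2^{hn-\sigma}\ge2^{hn-\sigma}/16$, which is impossible. It suffices to store the text and one exponent for each thread age. □

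Call a string of $a$ tokens a *phrase*, and consider words of $d$ phrases. An *$m$-tree* is a set of $m^d$ such words in which each proper prefix has exactly $m$ one-phrase extensions.

For a measure $\nu$ on words, let $\nu(x)$ be the mass of the words with prefix $x$. We call $\nu$ *$m$-spread* if $\nu(xv)\le\nu(x)/m$ for every proper prefix $x$ and phrase $v$. This condition is preserved by mixtures. A *law* is a probability measure, and $\|\cdot\|$ denotes total variation distance.

**Lemma 3.2.** *Suppose at least $3m$ phrases are available.*

*(a) Every set of words contains a $2m$-tree or is disjoint from some $m$-tree.*

*(b) For every $m$-spread law $\nu$ there is a law $\Lambda_\nu$ on $m$-trees $T$ with $\Lambda_\nu(x\in T)=m^d\nu(x)$.*

*(c) If $\nu$ is a $2m$-spread law and $0\le\phi\le\nu$ has mass at least $1-\eta$, then some $m$-spread measure $\phi'\le\phi$ has mass at least $1-2^d\eta$.*

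*(d) For every randomized rule that selects a word from a given $m$-tree, there is a law on $m$-trees under which the selected word has a $2m$-spread law.*

*Proof.* (a) Use induction on $d$, the case $d=0$ being trivial. Among $3m$ first phrases, either $2m$ lead to the first alternative or $m$ lead to the second.

(b) At a prefix $x$ of positive mass, the vector $(m\nu(xv)/\nu(x))_v$ has entries in $[0,1]$ and sum $m$. It is therefore a convex combination of indicators of $m$-sets. Draw the children of each node from the corresponding law, independently, and multiply the inclusion probabilities along a word.

(c) Process the prefixes from depth $d-1$ to depth $0$. Delete all mass below $x$ if its current mass is less than $\nu(x)/2$. Each level at most doubles the total deficit relative to $\nu$. At a surviving prefix, $\phi'(xv)\le\nu(xv)\le\nu(x)/(2m)\le\phi'(x)/m$.

(d) We use separation, as in Blackwell (1956). The attainable laws and the $2m$-spread laws form compact convex sets. If they are disjoint, some function $f$ has negative mean under every attainable law and positive mean under every $2m$-spread law. Apply (a) to $\{f\le0\}$. If this set contains a $2m$-tree, the uniform law on that tree gives a contradiction. If it misses an $m$-tree, offering that tree gives a contradiction. □

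### 3.2. The Memory Threshold

**Theorem 3.3.** *Let $0<h<\log|\mathcal W|$ and $\mu\ge0$, and put $R^*=\min\{h,\max\{\mu,h/2\}\}$.*

*(i) If $R<R^*$, then for every $\sigma$ there are next-token samplers with at most $2^{\mu n}$ bits that succeed at exponent $R$ with probability $1-o(1)$, uniformly over $\mathcal M(h,\sigma)$.*

*(ii) If $R>R^*$, there is $\sigma$ with the following property. For every fixed $b$ and every sampler with block length $b$ and at most $2^{\mu n}$ bits, some model in $\mathcal M(h,\sigma)$ makes the success probability at exponent $R$ at most $O(1/n)$.*

*Sketch of the proof.* Part (i) is Proposition 3.1. Part (ii) is proved in Appendix A.

The model divides each window into a head and a tail. It first makes the sampler write every head of a large tree many times, with unpredictable tails. It then forces the sampler through distinct old heads. After each one, it hides an old tail among decoys.

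The difficulty is that the sampler need not identify the old tail. It only needs one safe alternative, which can cost far less than one bit of memory per head. The model therefore tracks the posterior of the sampler's secret state and offers only tails that remain dangerous under at least half of that posterior. A sampler that keeps avoiding the old tail must keep revealing information about its state, and it has only $S$ bits to reveal. □

*Remark 3.4.* In the hard models, $p_t$ takes only finitely many values, independently of $n$. EOS depends on the past only through the number of occurrences of each value, so on these models it needs $O(n)$ bits. Its worst-case exponent is thus at most $h/2$. The same bound holds for temperature, top-$k$ and nucleus sampling, for token-frequency penalties, and for any penalty computed from the last $2^{hn/2}$ tokens.

### 3.3. A Keyed Sampler

We first give the sampler a private random table that is not charged to its memory. Later we replace the table by a short key. For large constants $g$ and $a$, put
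$$b=2a,\qquad m=\lfloor2^{ha-\sigma-2}\rfloor,\qquad \theta=\frac{a^2}{m},\qquad \ell=\Big\lfloor\frac{n}{(g+2)a}\Big\rfloor,\qquad k=(g+1)\ell .$$

**Marks.** The table consists of sets $G_1,G_2,\ldots\subseteq\mathcal W^a$. Each phrase belongs to each set independently with probability $\theta$. The $i$-th phrase of the text is *marked* if it belongs to $G_i$.

For a law $q$ on phrases with $\max q\le1/m$, the procedure $\mathrm{Draw}(q,i)$ chooses an $m$-set with inclusion probabilities $mq(v)$, as in Lemma 3.2(b). It returns a uniform element of the intersection of this set with $G_i$. If the intersection is empty, it returns a uniform element of the set. Averaged over $G_i$, the output has law exactly $q$.

**Alarms.** For each multiple $s\ge0$ of $\ell$, *segment $s$* consists of phrases $s+1,\ldots,s+k$ of the text. For a token position $t\ge as+2n$, let $v_{t,i}$ be the $i$-th group of $a$ tokens after position $t$. Define the *overlap*
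$$o_i(s,t)=P\big(G_{s+i}\mid w^{t+(i-1)a}\big),\qquad i\le k.$$
The pair $(s,t)$ is an *alarm* if $v_{t,i}\in G_{s+i}$ for at least $(g-1)\ell$ of the indices $i\le g\ell$.

An alarm is *active* in each block lying entirely within $v_{t,g\ell+1}\cdots v_{t,k}$. Such a block contains at least one whole $v_{t,i}$, and we consider the first. A candidate for the block *confirms* the alarm if writing it gives both $v_{t,i}\in G_{s+i}$ and $o_i(s,t)\le1/64$.

---

**Algorithm 1** Sampling with a self-watermark

**Input:** the model's law $P$ of the next block, which consists of phrases $i$ and $i+1$.

1. Give weight $1$ to each newly active alarm. Let $\Phi$ be the total weight of the active alarms.
2. Let $A$ be the set of candidates that confirm alarms of total weight at most $\Phi/32$. Let $A_1$ be the set of first phrases $v$ with $P(A\mid v)\ge1/4$.
3. Write $v=\mathrm{Draw}(P(\cdot\mid A_1),i)$ and then $v'=\mathrm{Draw}(P(\cdot\mid v,A),i+1)$.
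4. Multiply the weight of each confirmed alarm by $8$, and that of every other active alarm by $1/2$.

---

When no alarm is active, the block has the model's own law, averaged over its two fresh sets of marks. The next theorem is proved in Appendix B.

**Theorem 3.5.** *Let $0<R<h$ and $\sigma\ge0$. There are constants $g,a$, depending only on $h,\sigma,R$, such that the following hold for every alphabet.*

*(i) Given its table, Algorithm 1 uses $O(n^4)$ bits and succeeds at exponent $R$ with probability $1-2^{-\Omega(n)}$ on every model in $\mathcal M(h,\sigma)$. Any given block has an active alarm with probability $2^{-\Omega(n)}$.*

*(ii) If one-way functions exist, then for every $\mu>0$ an efficient sampler with block length $2a$, at most $2^{\mu n}$ bits and no table succeeds at exponent $R$ with probability $1-o(1)$ on every efficient sequence of models in $\mathcal M(h,\sigma)$.*

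### 3.4. One-Way Functions Are Necessary

The attack behind Theorem 3.3 uses posteriors that may be hard to compute. Appendix C gives a second attack, which only needs to invert one fixed function.

**Theorem 3.6.** *Suppose one-way functions do not exist. Let $h>0$, $\mu\ge0$ and $R>h/2+3\mu/2$. There is $\sigma=\sigma(h,\mu,R)$ such that, for every $b$ and every alphabet that is sufficiently large given $h,\mu,R,b$, the following holds. For every efficient sampler with block length $b$ and at most $2^{\mu n}$ bits, some efficient sequence of models in $\mathcal M(h,\sigma)$ makes the success probability at exponent $R$ at most $O(1/n)$ for infinitely many $n$.*

**Corollary 3.7.** *Let $h/2<R<h$. There are $\sigma$ and $b$ such that, for every sufficiently large alphabet, the following are equivalent.*

1. *One-way functions exist.*
2. *For every $\mu>0$, an efficient sampler with block length $b$ and at most $2^{\mu n}$ bits succeeds at exponent $R$ with probability $1-o(1)$ on every efficient sequence of models in $\mathcal M(h,\sigma)$.*

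*Proof.* Choose $\mu_0>0$ with $R>h/2+3\mu_0/2$. Take the value $\sigma(h,\mu_0,R)$ constructed in Appendix C, and then take $b$ from Theorem 3.5. Since $b$ does not depend on the alphabet, both theorems apply to all sufficiently large alphabets. They give the two implications. □

## Concluding Remarks

In the worst case, entropy alone secures half of the exponent suggested by Kac's lemma. The other half requires memory comparable to the text. Against efficient models, a cryptographic key can replace that memory.

These results are asymptotic. The hard models are tailored to the sampler, and we make no claim that trained transformers behave like them. The lookahead of Algorithm 1 is a large constant. It remains open whether Theorem 3.6 holds for all $R>\max\{\mu,h/2\}$ and without the assumption of a large alphabet.

## Impact Statement

This work is theoretical. It may inform the design of generators that avoid repeating earlier outputs without retaining them.

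## A. Proof of Theorem 3.3(ii)

### A.1. Tree models

Choose $a$ so large that $m=\lceil2^{ha}\rceil\le|\mathcal W|^a/3$ and $7/a<R-R^*$. Fix a set of $3m$ phrases.

A *tree model* repeatedly selects an $m$-tree and gives its words equal probability as continuations of the text. Each supported phrase has conditional probability $1/m$, and a window of $u$ tokens contains at least $u/a-2$ whole phrases. Tree models therefore belong to $\mathcal M(h,\sigma)$ with $\sigma=2ah$.

We allow the model to use fresh coins. By averaging, these can be fixed at the end to give an ordinary model. We also assume that the sampler never leaves the support, since replacing an illegal output by a legal one can only help it.

Let $k$ be the least multiple of $b$ with $ak\ge n$, and divide the text into *epochs* of $k$ phrases. Two equal epochs give a repeated $n$-gram. Offering one fixed tree of depth $k$ forces this within $m^k+1$ epochs.

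**Lemma A.1.** *For large $k$, a randomized tree model produces two equal epochs among the first $50^k\max\{S,m^{k/2}\}$ with probability $1-O(1/k)$.*

We have $k=n/a+O(1)$ and $\log m\le ha+1$. The better of the two strategies thus needs at most $2^{n(R^*+7/a)}$ tokens for large $n$, so the lemma implies the theorem.

### A.2. The strategy

Let $j$ be the least multiple of $b$ such that
$$M:=m^j\ge k\max\{4^kS,m^{k/2}\}.$$
Then $M\le m^bk4^k\max\{S,m^{k/2}\}$. If $j\ge k$, the fixed tree proves the lemma. Otherwise put $L=k-j$ and $B=k^24^k$, and note that $M\ge km^L$.

Each epoch consists of a *head* of $j$ phrases and a *tail* of $L$ phrases, taken from separate trees. No block straddles two trees. The sampler therefore acts as a randomized map from its position, its state and the offered tree to a word of that tree and a new state.

**Phase 1** lasts $B(3m)^j$ epochs. A head is *stocked* once it has occurred $B$ times. While the stocked heads contain no $2m$-tree, offer an $m$-tree of unstocked heads, using Lemma 3.2(a). Afterwards offer any fixed tree. There are $(3m)^j$ heads, so at the end the stocked heads contain a $2m$-tree $\mathcal T$.

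Let $\mathcal P_e$ be the text through the head of epoch $e$. Averaging over the sampler's state given $\mathcal P_e$ gives a randomized rule for selecting a tail. By Lemma 3.2(d), we can draw the tail tree so that the law $\nu_e$ of the tail given $\mathcal P_e$ is $2m$-spread.

Let $\mathbf W$ be the text of Phase 1, and let $Z$ be the sampler's state at its end.

**Phase 2** has $M$ epochs, called rounds. In round $\tau$, offer an $m$-tree of heads in $\mathcal T$ that were not used in earlier rounds. Such a tree exists: less than a fraction $2^{-j}$ of $\mathcal T$ has been used, so Lemma 3.2(c) leaves a nonzero $m$-spread measure on the unused heads, and (b) applies to its normalization.

Let $U_\tau$ be the chosen head. Draw a *target* $X_\tau$ uniformly from the tails of the first $B$ occurrences of $U_\tau$, and toss a fair coin $C_\tau$. With an $m$-spread law $\nu$ specified below, draw the tail tree $T_\tau$ as follows.

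- If $C_\tau=1$ and $\nu(X_\tau)>0$, draw it from $\Lambda_\nu$ conditioned on containing $X_\tau$.
- Otherwise, draw it from $\Lambda_\nu$.

Let $Y_\tau$ be the chosen tail. The event $Y_\tau=X_\tau$ is a *hit*, and it gives two equal epochs. The two phases use at most $2k^212^kM$ epochs, which is within the bound of the lemma.

The *transcript* $\Pi$ consists of $\mathcal T$ followed by the tuples $(U_\tau,X_\tau,C_\tau,T_\tau,Y_\tau)$. Let $\mathcal H_\tau$ be its part through $U_\tau$. Conditionally on $\mathcal H_\tau$, define:

- $\pi$, the law of $Z$;
- $\psi_z$, the law of $X_\tau$ given $Z=z$, and $\bar\psi=\sum_z\pi(z)\psi_z$;
- $\alpha_\tau=\sum_z\pi(z)\|\psi_z-\bar\psi\|$;
- $\beta_\tau$, the distance from $\bar\psi$ to a nearest $2m$-spread law $\nu_0$;
- $F=\{x:\pi\{z:\psi_z(x)\ge\bar\psi(x)/2\}\ge1/2\}$.

For $x\notin F$ we have $\sum_z\pi(z)(\bar\psi(x)-\psi_z(x))^+\ge\bar\psi(x)/4$. Hence $\bar\psi(F^c)\le4\alpha_\tau$, and $\min(\nu_0,\bar\psi)\mathbf 1_F$ has mass at least $1-\beta_\tau-4\alpha_\tau$. Suppose that
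$$\alpha_\tau\le2^{-L-4},\qquad\beta_\tau\le2^{-L-2}.\tag{2}$$
Then Lemma 3.2(c), followed by normalization, gives an $m$-spread law
$$\nu\le2\bar\psi\,\mathbf 1_F.\tag{3}$$
We use this law when (2) holds, and the uniform law otherwise. The definition is not circular, since $\nu$ depends only on $\mathcal H_\tau$ and on the strategy before this point.

### A.3. The probability of a hit

Given $\mathcal H_\tau$ and $Z=z$, the sampler's current state is independent of $X_\tau$. Indeed, once the transcript and $z$ are fixed, the joint probability splits into two factors. One involves $\mathbf W$ and the selection of targets. The other involves the sampler's transitions from $z$ on the recorded trees.

Let $Q_z$ be the law of $Y_\tau$ given $\mathcal H_\tau$, $Z=z$ and $C_\tau=0$. Put
$$\bar Q=\sum_z\pi(z)Q_z,\qquad \delta_\tau=\sum_z\pi(z)\|Q_z-\bar Q\|.$$
The sampler can output $x$ only if the tree contains $x$. Therefore, for $\nu(x)>0$,
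$$\Pr(Y_\tau=x\mid\mathcal H_\tau,Z=z,X_\tau=x,C_\tau=1)=\frac{Q_z(x)}{m^L\nu(x)}.\tag{4}$$

Call the round *good* if (2) holds and $\delta_\tau\le1/4$. This is determined by $\mathcal H_\tau$. In a good round, (3) and (4) give
$$\begin{aligned}
\Pr(\text{hit}\mid\mathcal H_\tau)
&\ge\frac1{2m^L}\sum_z\pi(z)\sum_{x:\nu(x)>0}Q_z(x)\frac{\psi_z(x)}{\nu(x)}\\
&\ge\frac1{8m^L}\sum_z\pi(z)\,Q_z\{x:\psi_z(x)\ge\bar\psi(x)/2\}\\
&\ge\frac1{8m^L}\Big(\frac12-\delta_\tau\Big)\ \ge\ \frac1{32m^L}.
\end{aligned}\tag{5}$$
The third inequality replaces $Q_z$ by $\bar Q$, which is supported on $F$.

### A.4. Most rounds are good

Pinsker's inequality gives $\|\psi-\psi'\|^2\le\frac12D(\psi\|\psi')$, with divergence in bits. Together with Jensen's inequality, it yields
$$\mathbb E\alpha_\tau^2\le I(Z;X_\tau\mid\mathcal H_\tau),\qquad
\mathbb E\delta_\tau^2\le I(Z;C_\tau,Y_\tau\mid\mathcal H_\tau).$$
These observations are part of the transcript. By the chain rule,
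$$\sum_\tau\mathbb E\alpha_\tau^2\le S,\qquad\sum_\tau\mathbb E\delta_\tau^2\le S.\tag{6}$$

To bound $\beta_\tau$, let $\nu_e^\Pi$ be the law of the tail of Phase 1 epoch $e$ given $(\mathcal P_e,\Pi)$. The same two tools give
$$\sum_e\mathbb E\|\nu_e^\Pi-\nu_e\|^2\le I(\mathbf W;\Pi).\tag{7}$$
The tree $\mathcal T$ is a subset of $(3m)^j$ heads. Each pair $(C_\tau,T_\tau)$ is independent of $\mathbf W$ given the preceding transcript. Each triple $(U_\tau,X_\tau,Y_\tau)$ has at most $2k$ phrases. Thus
$$I(\mathbf W;\Pi)\le M\big(3^j+2k\log(3m)\big).\tag{8}$$

Let $J_{e\tau}$ indicate that epoch $e$ is among the first $B$ occurrences of $U_\tau$. It is a function of $(\mathcal P_e,\Pi)$, and $\sum_eJ_{e\tau}=B$. Since the rounds have distinct heads, $\sum_\tau J_{e\tau}\le1$. By the tower property,
$$\bar\psi=\frac1B\,\mathbb E\Big[\sum_eJ_{e\tau}\nu_e^\Pi\ \Big|\ \mathcal H_\tau\Big].$$
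Replacing each $\nu_e^\Pi$ by $\nu_e$ gives a $2m$-spread law. Jensen's inequality and (7) therefore imply
$$\sum_\tau\mathbb E\beta_\tau^2\le I(\mathbf W;\Pi)/B.\tag{9}$$

By (6), (8), (9) and Markov's inequality, the expected number of rounds that are not good is at most
$$4^{L+4}S+16S+\frac{4^{L+2}M\big(3^j+2k\log(3m)\big)}{k^24^k}=O(M/k).$$
So at least $M/2$ rounds are good with probability $1-O(1/k)$. By (5), the probability of having that many good rounds and no hit is at most $\exp(-M/(64m^L))\le e^{-k/64}$. This proves Lemma A.1. □

## B. Proof of Theorem 3.5

We use the notation of Section 3.3. Choose $g$ and $\varepsilon>0$ with $\frac{g-1}{g+2}h\ge R+2\varepsilon$, and put
$$K=\lceil(h+1)/\varepsilon\rceil,\qquad D=(2g+1)K+1,\qquad\beta=(16e)^k(4\theta)^{(g-1)\ell}.$$
Throughout, $a$ is large in terms of $h,\sigma,R$ only, and then $n$ is large. Since $\log(1/\theta)=ha-O(\log a)$ and $k\le n/a$, we have
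$$N\beta\le2^{-\varepsilon n}.\tag{10}$$

A block drawn from $P$ confirms a given alarm with probability at most $1/64$. Markov's inequality gives $P(A)\ge1/2$, and hence $P(A_1)\ge1/4$. Both laws passed to Draw are thus at most four times the model's law. In particular their entries are at most $1/m$, so the algorithm is well defined.

This also gives two bounds on the law of the next block.

- **(B1)** Given the text and the sets $G_i$ of phrases already written, the law is at most $16P$.
- **(B2)** Given the text and the entire table, the law is at most $2^{hb}P$. Indeed, Draw returns $v$ with probability at most $mq(v)$, and $4m\le2^{ha}$.

We establish five properties, each of which fails with probability $2^{-\Omega(n)}$.

**Step 1: No $n$-gram repeats at distance less than $2n$.** For a given position and distance, the second occurrence is determined by the preceding text. By (1) and (B1), the total probability is at most $2nN\cdot16^{n/b+2}2^{-hn+\sigma}$.

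**Step 2: Every segment has at most $\ell/10$ unmarked phrases.** Given the past, a phrase is unmarked with probability $(1-\theta)^m\le e^{-a^2}$. The failure probability is at most $N2^ke^{-a^2\ell/10}$, and $a^2\ell\ge an/(2g+4)$.

**Step 3: Each position $t$ belongs to at most $gn^2$ alarms.** A fixed string passes the alarm test for a given segment with probability at most $2^k\theta^{(g-1)\ell}\le\beta$. The segments split into $g$ classes within which the tests use disjoint parts of the table. By (10), the probability of passing $n^2$ tests in one class is at most $1/(n^2)!$. Take a union bound over the classes and the at most $|\mathcal W|^n$ strings.

**Step 4: No segment has many separated light alarms.** Call an alarm *light* if $\sum_{i\le g\ell}o_i(s,t)\le4\theta k$. We claim that no segment has $K$ light alarms whose positions are pairwise at least $n$ apart.

Fix $(s,t)$ and condition on the past at the last block boundary not after $t$. This fixes the marks of segment $s$. Put $z=1/(4\theta)\ge1$. If the text continued according to $P$, the partial products of
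$$z^{\mathbf 1\{v_{t,i}\in G_{s+i}\}}\,e^{-z\,o_i(s,t)}$$
would form a nonnegative supermartingale. A light alarm would then have probability at most $e^kz^{-(g-1)\ell}$.

The test involves at most $k$ blocks, so by (B1) its true conditional probability is at most $\beta$. Tests at positions $n$ or more apart involve disjoint blocks. The claim therefore fails with probability at most $N(N\beta)^K\le2^{-n}$.

**Step 5: Every pair satisfies $\sum_{i\le k}o_i(s,t)\le4\theta k$.** At any time, this sum includes only the terms determined by the text written so far. This step shows that the model cannot learn enough about the marks to exploit them.

A block is a *contact* of segment $s$ if it meets that segment, or if it has an active alarm belonging to one of the at most $2g+1$ segments that meet segment $s$.

Suppose Step 4 holds, and the bound first fails after block $T$, for the pair $(s,t)$. Every alarm active in one of the first $T$ blocks completed its test by the end of block $T-1$, so it is light. By Step 4 and greedy covering, the positions of these alarms for any one segment lie in fewer than $K$ intervals of length $n$. Hence the contacts of $s$ through block $T$ lie in a union $J$ of $D$ intervals of $2n$ tokens.

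Now fix $s,t,T$ and such a set $J$ covering the blocks of segment $s$. Define a comparison process that draws the blocks inside $J$ from $P$. Elsewhere it runs Algorithm 1, ignoring the alarms of all segments that meet segment $s$.

Consider any table and text whose contacts through block $T$ lie in $J$. The two processes have the same transition probabilities outside $J$. By (B2), the probability of this outcome in the true process is at most $2^{2hnD}$ times its probability in the comparison process.

In the comparison process, the text is independent of $G_{s+1},\ldots,G_{s+k}$. Given the text, $O=m\sum_io_i(s,t)$ is a sum of independent Bernoulli variables with weights in $[0,1]$ and mean at most $a^2k$. Hence $\mathbb E2^O\le e^{a^2k}$, and
$$\Pr(O>4a^2k)\le2^{-2a^2k}\le2^{-an}.$$
Summing over $s,t,T,J$ gives at most $N^{D+3}2^{2hnD-an}$. This is exponentially small when $a>(3D+3)h$.

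**Proof of (i).** Assume all five properties. Each update leaves total weight at most $\Phi/2+8\Phi/32=3\Phi/4$. By Step 3, at most $bgn^2$ alarms become active in a block. Thus the total weight never exceeds $4bgn^2$.

Suppose an $n$-gram repeats. Its first occurrence contains a segment $s$, since $n\ge(g+2)a\ell$. By Step 1, the copy of this segment starts after a position $t\ge as+2n$. By Step 2, the pair $(s,t)$ is an alarm. It is active in $\ell'\ge\ell/2-2$ blocks.

Such a block fails to confirm the alarm only if the original phrase was unmarked or the overlap exceeds $1/64$. The first case occurs at most $\ell/10$ times by Step 2. The second occurs at most $256\theta k\le\ell/10$ times by Step 5. At least $\ell'/2$ blocks therefore confirm the alarm, and its weight reaches at least $8^{\ell'/2}2^{-\ell'/2}=2^{\ell'}$. This contradicts the polynomial bound on the total weight.

The sampler stores the last $2n$ tokens and $O(n^3)$ active alarms of $O(n)$ bits each. It finds new alarms by testing the recent text against the table. The memory bound can be exceeded only if Step 3 fails, and in that case we let the sampler act arbitrarily.

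Finally, a given block has an active light alarm with probability at most $nN\beta$. When Step 5 holds, all alarms are light.

**Proof of (ii).** If one-way functions exist, there are polynomial-time keyed functions that circuits of size polynomial in the key length cannot distinguish from a random function, except with negligible advantage (Håstad et al., 1999; Goldreich et al., 1986). Compute the table from such a function, with a key of $2^{\Theta(n)}$ bits occupying at most half of the memory.

For an efficient model, a circuit of size $2^{O(n)}$ with oracle access to the table can run the sampler and test for success. This size is polynomial in the key length. Replacing the table therefore changes the success probability by $o(1)$. □

## C. Proof of Theorem 3.6

We may assume $\mu$ is rational, increasing it slightly if necessary. Choose $a$ with $7/a<R-h/2-3\mu/2$, and put $\sigma=2ah$ and $m=\lceil2^{ha}\rceil$. We assume
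$$V:=|\mathcal W|^a\ge4bm^{b+1}.$$
Tree models, $k$ and epochs are as in Appendix A.1. Heads use $3m$ fixed phrases, while tails now use all $V$ phrases.

Let $j$ be the least multiple of $b$ with $m^{2j}\ge2^{k+2}(S+k)m^k$. Put
$$M=m^j,\qquad L=k-j,\qquad B=k16^{k+1}S.$$
For large $k$, the attack uses $B(3m)^j+M\le70^kS^{3/2}m^{k/2}$ epochs, and hence fewer than $2^{Rn}$ tokens. If $j\ge k$, a fixed tree forces a repeat within this bound. We therefore assume $j<k$.

### C.1. Collecting conditionally independent tails

Phase 1 has $(3m)^j$ *stages* of $B$ epochs. At the end of stage $i$, the model records the head $U_i$ and tail $X_i$ of one uniformly chosen epoch of that stage.

Throughout a stage it offers the same head tree, determined by the previously recorded heads. Until those heads contain a $2m$-tree, this tree avoids them, by Lemma 3.2(a). At the end, the recorded heads contain a $2m$-tree $\mathcal T$. We associate each head in $\mathcal T$ with the first stage that recorded it.

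Each tail is generated in chunks of $b$ phrases. Every chunk comes from a fresh, uniformly random $m$-tree of depth $b$. No block straddles two chunks.

Call a law on tails *rich* if it dominates $2^{-L}\nu_0$ for some $2m$-spread law $\nu_0$. Rich laws form a convex set. We claim that each tail has a rich law given the past.

A fixed chunk lies in the random tree with probability $(m/V)^b$. So in the conditional law of a chunk, every prefix of length $d+1$ has mass at most $m^bV^{-d-1}$. For $d=b-1,\ldots,0$, delete the prefixes of length $d$ whose current mass is below $2m^{b+1}V^{-d-1}$. What remains is $2m$-spread, and the total loss is at most $2bm^{b+1}/V\le1/2$. Concatenating the at most $L$ chunks proves the claim.

Let $Z_i$ be the sampler's state after stage $i$, and define the *skeleton*
$$\Sigma=(Z_0,U_1,Z_1,U_2,Z_2,\ldots).$$
The law of $(U_i,X_i,Z_i)$ depends on earlier stages only through $Z_{i-1}$ and $U_1,\ldots,U_{i-1}$. Hence, given $\Sigma$, the recorded tails are independent. The law $\psi_i$ of $X_i$ depends only on the skeleton through $Z_i$.

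Let $\Delta_i$ be the distance from $\psi_i$ to the set of rich laws. Condition on the skeleton through $Z_{i-1}$, and apply (7) to the $B$ epochs of stage $i$, with $Z_i$ in place of $\Pi$. Its right side is at most $S$.

If $E$ is the index of the recorded epoch, then $\psi_i=\mathbb E[\nu_E^{Z_i}\mid U_i,Z_i]$. The law $\mathbb E[\nu_E\mid U_i,Z_i]$ is rich. Jensen's inequality gives $\mathbb E\Delta_i^2\le S/B$, and therefore
$$\mathbb E\,\#\{i:\Delta_i>4^{-L-1}\}\le(3m)^j16^{L+1}S/B\le M/k.\tag{11}$$

### C.2. The attack with an ideal inverter

Assume for now that the model can sample a run of Phase 1 conditioned either on its recorded pairs or on its skeleton.

The model first samples a run consistent with the actual pairs $(U_i,X_i)_i$. Let $\Sigma'$ be its skeleton. Jointly with these pairs, $\Sigma'$ has the same law as $\Sigma$. Thus, given $\Sigma'$, the actual tails are independent with the corresponding laws $\psi_i$, and (11) holds for these laws.

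Next, the model samples $2^{O(n)}$ independent runs with skeleton $\Sigma'$. By Hoeffding's inequality, with probability $1-2^{-n}$ it can estimate every $\psi_i(x)$ to within $\xi=4^{-L-1}V^{-L}/2$. Subtracting $\xi$ and taking positive parts gives measures $\tilde\psi_i\le\psi_i$ of mass at least $1-4^{-L-1}$.

By linear programming, the model seeks an $m$-spread law
$$\nu^{(i)}\le2^{L+1}\tilde\psi_i.\tag{12}$$
Call stage $i$ *usable* if such a law exists.

Suppose the estimates are accurate and $\Delta_i\le4^{-L-1}$. For a suitable $2m$-spread law $\nu_0$, the measure $\min(\nu_0,2^L\tilde\psi_i)$ then has mass at least $1-2^{-L-1}$. Lemma 3.2(c) shows that stage $i$ is usable. By (11), with probability $1-O(1/k)$ the estimates are accurate and at most $M/2$ stages are unusable.

Condition on $\Sigma'$ and on estimates with these properties. The actual tails are still independent with laws $\psi_i$.

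Phase 2 forces $M$ distinct heads of $\mathcal T$, as in Appendix A.2. Suppose the chosen head belongs to a usable stage $i$ and $\nu^{(i)}(X_i)>0$. The model then draws the tail tree from $\Lambda_{\nu^{(i)}}$ conditioned on containing $X_i$. In all other cases it offers a fixed tree.

First let the sampler begin Phase 2 in a *fixed* state $z$. Its choice of a head and its current state depend only on the targets used earlier. The new target is therefore independent of that state and has law $\psi_i$. Let $Q$ be the law of the sampler's response to an unconditioned tree from $\Lambda_{\nu^{(i)}}$. As in (4), a round with a usable stage is a hit with conditional probability at least
$$\sum_{x:\nu^{(i)}(x)>0}\frac{\psi_i(x)Q(x)}{m^L\nu^{(i)}(x)}\ge\frac1{2^{L+1}m^L},$$
by (12). There are at least $M/2$ such rounds. The probability of no hit is thus at most
$$\exp\big(-M/(2^{L+2}m^L)\big)\le e^{-S-k}.$$

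The true starting state may be correlated with the targets, but it has at most $2^S$ values. Summing over these values bounds the probability of no hit by $2^Se^{-S-k}\le e^{-k}$.

### C.3. Removing the ideal inverter

We use the theorem of Impagliazzo & Luby (1989) in its circuit form. Suppose one-way functions do not exist. For every polynomial-time function $f$ and constant $c$, there are polynomial-size randomized circuits $\mathcal I$ with the following property. For infinitely many $u$, if $r$ is uniform in $\{0,1\}^u$, then the laws of $(r,f(r))$ and $(\mathcal I(f(r)),f(r))$ are within total variation $u^{-c}$.

Phase 1 runs in time $2^{O(n)}$ and does not use the inverter. Let $f$ take a selector bit together with all coins of the sampler and the model in Phase 1. It outputs the selector and, according to its value, either the recorded pairs or the skeleton. For a large constant $c_0$, inputs of length in $[2^{c_0n},2^{c_0(n+1)})$ use the parameter $n$, and surplus bits are ignored. Then $f$ is computable in polynomial time.

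The ideal attack makes $2^{O(n)}$ calls to the inverter. The input of each call is distributed as an output of $f$ with a fixed selector. Replacing the ideal inverter by $\mathcal I$ therefore changes the success probability by at most $2^{O(n)}\cdot2u^{-c}$. For large $c$, this is at most $2^{-n}$ for infinitely many $n$.

All other steps, including the linear programs and the tree constructions of Lemma 3.2(a) and (b), take time $2^{O(n)}$. Whenever a step fails, the model offers a fixed tree, so it is always a tree model. Fixing its coins by averaging gives the required efficient sequence in $\mathcal M(h,\sigma)$. □
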